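# A Short Proof of the Convex Quadratic Envelopes of a Bilinear Term on Symmetric Hexagons and Diamonds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell, Pang, and Yu showed that the McCormick inequalities and one convex quadratic constraint give an envelope of a bilinear term on a box cut by a strip. The strip must be centered on the box and parallel to one of its diagonals. We prove this by factoring a single quadratic polynomial. The McCormick inequalities locate its roots, the quadratic constraint bounds its discriminant, and the roots give two points of the bilinear surface with the given point between them. The same argument covers diamonds and centered octagons, and gives the whole convex hull of the surface.

**Keywords:** bilinear terms; convex envelopes; McCormick inequalities; convex quadratic relaxations.

## 1 Introduction

Relaxations of quadratically constrained quadratic programs commonly replace a product $x_jx_k$ by a variable $\sigma_{jk}$. If $(x_j,x_k)$ is known to lie in a convex set $\mathcal P^{jk}$, the strongest convex relaxation of this substitution is the convex hull of

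$$\Xi^{jk}:=\{(x_j,x_k,\sigma_{jk}) : (x_j,x_k)\in\mathcal P^{jk},\ \sigma_{jk}=x_jx_k\}. \tag{1}$$

The lower and upper boundaries of this hull are the convex and concave envelopes of $x_jx_k$ on $\mathcal P^{jk}$.

McCormick [8] gave four linear inequalities valid on a box, and Al-Khayyal and Falk [1] proved that they give both envelopes there. Linderoth [4] obtained second order cone descriptions on certain triangles. Locatelli and Schoen [7] reduced the evaluation of the envelope on any convex polygon to a convex program. Locatelli [5, 6] derived explicit formulas by enumerating configurations of vertices and edges, and Göß et al. [2] extended that approach to nonconvex polygons. Mitchell, Pang, and Yu [9] introduced a family of convex quadratic constraints. Their main exactness result [9, Proposition 3] concerns a box cut by a centered strip parallel to a diagonal, and their Proposition 4 concerns diamonds.

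The proof in [9] draws a chord through the given point and extends it to the boundary of the polygon. It then needs three facts: the relaxation is exact on every edge, the same inequality is active at both ends of the chord, and that inequality is linear along the chord. The second fact depends on how the edges pair up. The argument is given for one slope and sign and is carried to the others by analogy.

We keep the chord direction of [9], but obtain the endpoints as the roots of a quadratic. None of the three facts is then needed. The proof never examines an edge or determines an active inequality, and it uses no earlier envelope theorem. Its main tool is the classical relation between the roots and coefficients of a polynomial.

Two other ideas come from earlier work. Writing constraints through products of slacks is the viewpoint of Sherali and Adams [10]. Representing a point as a convex combination of permutations of another point underlies the work of Kim, Tawarmalani, and Richard [3] on permutation-invariant sets. Their general theorem takes the hull of the ordered part of the set as input, and we do not use it.

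We write the constraints in centered variables in §2 and give the proof in §3. In §4 we read off Propositions 1, 3, and 4 of [9]. We also obtain their Proposition 2 for boxes with equal side lengths, and show that it can fail without that assumption.

## 2 Convex quadratic bounds in centered variables

For bounds $x_j^L\le x_j\le x_j^U$ and $x_k^L\le x_k\le x_k^U$, the McCormick inequalities are

$$\begin{aligned}
\sigma_{jk}-x_jx_k&\ \ge\ -(x_j-x_j^L)(x_k-x_k^L), &\qquad \sigma_{jk}-x_jx_k&\ \le\ (x_j^U-x_j)(x_k-x_k^L),\\
\sigma_{jk}-x_jx_k&\ \ge\ -(x_j^U-x_j)(x_k^U-x_k), &\qquad \sigma_{jk}-x_jx_k&\ \le\ (x_j-x_j^L)(x_k^U-x_k).
\end{aligned}\tag{2}$$

They are linear, since the terms $x_jx_k$ cancel. For $\alpha\ne0$ and bounds $L\le x_j-\alpha x_k\le U$, the constraint of [9] is

$$(x_j+\alpha x_k)^2\ \le\ 4\alpha\sigma_{jk}+(L+U)(x_j-\alpha x_k)-LU. \tag{3}$$

It is convex, and it can be rearranged as

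$$4\alpha(\sigma_{jk}-x_jx_k)+(U-x_j+\alpha x_k)(x_j-\alpha x_k-L)\ \ge\ 0. \tag{4}$$

Slacks are nonnegative, so (2) and (4) hold on $\Xi^{jk}$ whenever the bounds hold on $\mathcal P^{jk}$.

Fix a center $(c_j,c_k)$ and a number $\alpha>0$, and put

$$u=x_j-c_j,\qquad v=\alpha(x_k-c_k),\qquad w=\alpha(\sigma_{jk}-c_kx_j-c_jx_k+c_jc_k).$$

This change of variables is affine and invertible. It satisfies $w-uv=\alpha(\sigma_{jk}-x_jx_k)$, so the bilinear surface becomes $w=uv$. We consider regions $\mathcal P^{jk}$ of the form

$$|u|\le h,\quad |v|\le h,\qquad |u-v|\le r,\qquad |u+v|\le q, \tag{5}$$

with $h,r,q\in[0,\infty]$. If a parameter is infinite, every inequality containing it is omitted, here and below.

The slacks of the box in (5) are $h\pm u$ and $(h\pm v)/\alpha$. The product of slacks in (4) is $r^2-(u-v)^2$ for the parameter $\alpha$, and $q^2-(u+v)^2$ for the parameter $-\alpha$. Substituting, we find that (2) and the two instances of (3) become

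$$h^2\pm h(u+v)+w\ge0,\qquad (u+v)^2-4w\le r^2, \tag{6}$$

$$h^2\pm h(u-v)-w\ge0,\qquad (u-v)^2+4w\le q^2. \tag{7}$$

Let $\mathcal R$ be the set defined by (5), (6), and (7). It is convex and contains $\Xi^{jk}$.

## 3 Using the roots of a quadratic

The three expressions on the left in (6) are the values at $\pm h$ and the discriminant of one polynomial. This observation gives the following theorem.

**Theorem 1.** *Let $\mathcal P^{jk}$ have the form (5). Every point of $\mathcal R$ is a convex combination of at most two points of $\Xi^{jk}$. Hence $\mathcal R=\operatorname{conv}\Xi^{jk}$.*

*Proof.* Let $(u,v,w)\in\mathcal R$. If $w=uv$, the point is in $\Xi^{jk}$. Changing the signs of $v$ and $w$ and exchanging $r$ with $q$ preserves (5) and the surface, and interchanges (6) and (7). So we may assume $w<uv$. Let

$$\varphi(t)=t^2-(u+v)\,t+w.$$

Since $\varphi(u)=w-uv<0$, there are real roots $a<u<b$, with

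$$a+b=u+v,\qquad ab=w.$$

By (6), $\varphi(\pm h)\ge0$. Thus the interval $(a,b)$ contains $u\in[-h,h]$ but neither $-h$ nor $h$, and so $a,b\in[-h,h]$. Also by (6), $(a-b)^2=(u+v)^2-4w\le r^2$. Finally, $|a+b|=|u+v|\le q$. Therefore $(a,b,w)$ and $(b,a,w)$ lie in $\Xi^{jk}$. Since $a<u<b$ and $u+v=a+b$, the point $(u,v,w)$ lies on the segment joining them. □

The two points have the same value of $w$ as the given point. Consequently, for any interval $I$, the hull of $\Xi^{jk}\cap\{w\in I\}$ is $\mathcal R\cap\{w\in I\}$. In other words, bounds on the centered product $(x_j-c_j)(x_k-c_k)$ require no further nonlinear constraints.

## 4 Hexagons and diamonds

The exactness results of [9] now follow by choosing the center. The first corollary contains both parts of [9, Proposition 3].

**Corollary 1.** *Let $\bar\alpha\neq0$, and let $\mathcal P^{jk}$ be a nonempty region of the form*

$$x_j^L\le x_j\le x_j^U,\qquad x_k^L\le x_k\le x_k^U,\qquad L\le x_j-\bar\alpha x_k\le U,$$

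*where*

$$x_j^U-x_j^L=|\bar\alpha|\,(x_k^U-x_k^L),\qquad L+U=x_j^L+x_j^U-\bar\alpha\,(x_k^L+x_k^U). \tag{8}$$

*Then $\operatorname{conv}\Xi^{jk}$ is described by these bounds, (2), and (3) with parameter $\bar\alpha$. In particular:*

1. *If $\bar\alpha>0$, the convex envelope of $x_jx_k$ on $\mathcal P^{jk}$ is the largest of the lower bounds on $\sigma_{jk}$ in (2) and (3).*
2. *If $\bar\alpha<0$, the concave envelope is the smallest of the upper bounds on $\sigma_{jk}$ in (2) and (3).*

*Proof.* Let $(c_j,c_k)$ be the center of the box, $\alpha=|\bar\alpha|$, and $h=(x_j^U-x_j^L)/2$. By the first equation in (8), the box is $|u|,|v|\le h$. By the second, the strip is $|u-v|\le(U-L)/2$ if $\bar\alpha>0$, and $|u+v|\le (U-L)/2$ if $\bar\alpha<0$. Apply Theorem 1 with $q=\infty$ or $r=\infty$, respectively. The envelopes are the least and greatest values of $\sigma_{jk}$ in the hull over each point of $\mathcal P^{jk}$. □

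Proposition 1 of [9] is the case $\bar\alpha=1$. Its hexagon is a square cut by $|(x_j-x_j^L)-(x_k-x_k^L)|\le\gamma$, which satisfies (8). The next corollary is [9, Proposition 4].

**Corollary 2.** *Let $\bar\alpha>0$, and let $\mathcal P^{jk}$ be a nonempty region of the form*

$$L_1\le x_j-\bar\alpha x_k\le U_1,\qquad L_2\le x_j+\bar\alpha x_k\le U_2.$$

*Then $\operatorname{conv}\Xi^{jk}$ is described by these bounds and (3) with parameters $\pm\bar\alpha$.*

*Proof.* Let $(c_j,c_k)$ be the point where the midlines of the two strips meet. Apply Theorem 1 with $\alpha=\bar\alpha$, $h=\infty$, $r=(U_1-L_1)/2$, and $q=(U_2-L_2)/2$. □

Proposition 2 of [9] concerns a box cut by

$$x_j^L+x_k^L+\gamma\ \le\ x_j+x_k\ \le\ x_j^U+x_k^U-\gamma.$$

It states that (2) and (3) with $\alpha=-1$ give the concave envelope. When the sides of the box have equal length, this is Corollary 1 with $\bar\alpha=-1$. The printed statement omits that assumption, and the following example shows that it cannot be dropped.

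**Example 1.** *Take $0\le x_j\le4$, $0\le x_k\le1$, and $\gamma=1$, so that $1\le x_j+x_k\le4$. At the point $(1,\tfrac12)$, the upper bounds on $\sigma_{jk}$ from (2) are $2$ and $1$, and the bound from (3) with $\alpha=-1$ is $\tfrac{13}{16}$. However, the concave function $x_j-(1-x_k)^2$ overestimates $x_jx_k$ on this region, because the difference is $(1-x_k)(x_j+x_k-1)\ge0$. Its value at the point is $\tfrac34<\tfrac{13}{16}$.*

## 5 Conclusions

On the centered regions (5), the McCormick inequalities and the quadratic constraints of [9] describe the convex hull of the bilinear surface. For a point below the surface, they say that the two numbers with sum $u+v$ and product $w$ form a feasible pair. Points above the surface are handled by a change of sign. The argument requires the region to be unchanged when $u$ and $v$ are exchanged. For polygons without such a symmetry, the envelopes can be found by the longer methods of [5, 6, 7].
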